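# MINIMAX ACCUMULATED PREDICTION ERROR OF AN AUTOREGRESSION WITH UNKNOWN NOISE DENSITY OVER THE WHOLE STABILITY REGION

Claude

*Autonomous unpublished manuscript*

**Abstract:** A scalar autoregression of known order $p$ is considered. The noise has a regular (smooth and positive) density $f$ with zero mean, all moments and Fisher information $I$. The accumulated mean square difference between $N$ one-step prediction errors and the noise is shown to have the minimax value $I^{-1}(p\ln N+2\lfloor p/2\rfloor\ln\ln N)+O(1)$ over the whole stability region. This value is attained without knowledge or symmetry of $f$, by means of a kernel estimator of its logarithmic derivative. For $p\ge2$ and unknown horizon $N$, an additional term $(2+o(1))I^{-1}\ln\ln\ln N$ suffices and is unavoidable along a subsequence.

**Keywords:** Autoregressive models, adaptive prediction, ratio estimation, minimax risk, unit roots, Jeffreys prior.

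## 1. INTRODUCTION

The probability density function (p.d.f.) of the noise in an autoregression can be estimated from one-step prediction errors. Koshkin and Vasil'iev (2002) estimate its derivatives and their ratios in this way. They use a bound $O(\ln N)$ for the accumulated mean square difference between the prediction errors and the noise, stated uniformly over *all* stable parameters. Two questions arise. How small can this supremum be made? Can the estimated ratio $f^{(1)}/f$ be fed back into the predictor, so that the minimum is reached when $f$ is unknown?

For a fixed parameter much is known. For Gaussian noise with variance $\sigma^2$, Rissanen (1984) obtained the lower bound $(p+o(1))\sigma^2\ln N$ for almost all parameters. Wei (1987) showed that least squares attains this order inside the stability region. On the boundary its constant is larger, and equals $p(p+1)\sigma^2$ at a $p$-fold unit root; see also Lin and Wei (2006). The replacement of $\sigma^2$ by $1/I$ for known $f$ goes back to Nemirovskii and Tsypkin (1984). Recent upper bounds for marginally stable systems, of polylogarithmic or logarithmic order, are given by Ghai et al. (2020) and Pai and Zheng (2026).

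Two obstacles prevent a passage from these results to the minimax value:

— Expansions up to $O(1)$ contain the logarithm of the Jeffreys integral (Clarke and Barron, 1994; Xie and Barron, 1997). For an autoregression of order $p\ge2$ this integral is infinite. Giurcăneanu and Rissanen (2006) used Monte Carlo values of it. Schmidt and Makalic (2011) computed it over a truncated region, and the exponent $\lfloor p/2\rfloor$ is already visible in their formula.

— Adaptation to an unknown asymmetric $f$ is possible at a fixed stable parameter (Kreiss, 1987), but fails near the unit root (Jansson, 2008).

In this paper the minimax value is found up to $O(1)$ for scalar processes with a regular noise density. The first obstacle produces a term of order $\ln\ln N$. The second costs only a bounded amount.

## 2. PROBLEM SETTING

Let
$$x_n=\lambda'\mathbf x(n-1)+\varepsilon_n,\qquad \mathbf x(n)=(x_n,\dots,x_{n-p+1})',\quad n\ge1.\tag{1}$$
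The $\varepsilon_n$ are independent with p.d.f. $f$ and variance $\sigma^2$. The vector $\mathbf x(0)$ is independent of them and has all moments, and its law does not depend on $\lambda$. Put $\mathcal F_n=\sigma(\mathbf x(0),x_1,\dots,x_n)$ and
$$A_\lambda(w)=1-\sum_{j=1}^p\lambda_jw^j=\prod_{i=1}^p(1-\zeta_iw),\qquad \rho(\lambda)=\max_i|\zeta_i|.$$
The $\zeta_i$ are called the roots of $\lambda$. The stability region is $\mathcal A=\{\rho<1\}$, and $\bar{\mathcal A}$ is its closure.

**Definition.** The p.d.f. $f$ is *regular* if it is positive, has zero mean and all moments, and $\ln f$ has a continuous third derivative of at most polynomial growth.

Centred finite Gaussian mixtures are examples. For regular $f$ the derivatives up to order three are integrable, so $f,f^{(1)},f^{(2)}$ are bounded. Put
$$\psi=-f^{(1)}/f,\qquad I=\int\psi^2f=\int\psi^{(1)}f.$$
Regularity is assumed throughout.

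A *predictor* is a sequence $y$ of $\mathcal F_{n-1}$-measurable statistics $y_n$. Its errors are
$$z_n=x_n-y_n=\varepsilon_n+g_n,\qquad g_n=\lambda'\mathbf x(n-1)-y_n .$$
With $M=M_\lambda$ denoting expectation, put
$$R_N(y,\lambda)=\sum_{n=1}^NM_\lambda g_n^2,\qquad q=\lfloor p/2\rfloor,\qquad \Phi_N=p\ln N+2q\ln\ln N .$$
Theorems 1 and 2 below give
$$\inf_y\sup_{\mathcal A}R_N(y,\lambda)=I^{-1}\Phi_N+O(1).\tag{2}$$
The lower bound allows $y$ to depend on $f$. The upper bound is attained by a predictor that does not.

The positive constants $c,C$ may depend on $p$, $f$ and the law of $\mathbf x(0)$, but not on $\lambda\in\bar{\mathcal A}$, $n$ or $N$. The same applies to $\asymp$. We write $\xi=O_*(a)$ if $M|\xi|^m\le C_ma^m$ for every $m\ge1$, with the same uniformity. Such bounds may be multiplied, by Hölder's inequality. Put $\ell_n=\ln(n+2)$.

Martingales are estimated by the Burkholder–Rosenthal inequality (Burkholder, 1973): for martingale differences $\xi_i$ and $m\ge2$,
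$$M\Big|\sum\xi_i\Big|^m\le C_m\Big\{M\Big(\sum M(\xi_i^2|\mathcal F_{i-1})\Big)^{m/2}+\sum M|\xi_i|^m\Big\}.\tag{3}$$

## 3. PROPERTIES OF THE INFORMATION MATRICES

For $u\in R^p$ put
$$u(w)=\sum_{j=1}^pu_jw^j,\qquad \frac{u(w)}{A_\lambda(w)}=\sum_{j\ge1}c_jw^j,\qquad \Sigma_n=\sum_{j\le n}c_j^2,\qquad r_n=e^{-1/n},$$
$$[F]_n^2=\frac n{2\pi}\int_{-\pi}^{\pi}|F(r_ne^{i\theta})|^2d\theta,\qquad \|u\|_n^2=u'H_n(\lambda)u=[u/A_\lambda]_n^2 .$$
Thus $\|\mu-\lambda\|_n=[A_\mu/A_\lambda-1]_n$. Denote the dual norm by $\|\cdot\|_n^*$, and put
$$E_n(t)=\{\mu:\|\mu-\lambda\|_n\le t\},\qquad J(\lambda)=\prod_{i,k}(1-\zeta_i\bar\zeta_k)^{-1/2}.$$
The function $J$ is the Jeffreys density. The vector $r\circ\mu=(r\mu_1,\dots,r^p\mu_p)'$ has the roots of $\mu$ multiplied by $r$.

**Lemma 1.** *Let $\lambda\in\bar{\mathcal A}$.*

*(i) $\Sigma_m\le C(m/n)^C\Sigma_n$ for $m\ge n\ge p$, and $\Sigma_p\asymp|u|^2$. For $n\ge1$,*
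$$\|u\|_n^2\asymp n\Sigma_{n+p},\qquad \sup_{|w|\le r_{2n}}|u(w)/A_\lambda(w)|\le C\|u\|_n .$$

*(ii) $\det H_n(\mu)\asymp n^pJ^2(r_n\circ\mu)$ whenever $r_n\rho(\mu)<1$.*

*(iii) Let $\nu\in\bar{\mathcal A}$ be obtained by moving each root of $\lambda$ by at most $t/n$, where $t\le C$. Then $\|\nu-\lambda\|_n\le Ct$, and $|A_\nu/A_\lambda|\asymp1$ on $|w|=r_n$.*

*Proof.* (i) Put $d=\lfloor n/p\rfloor\ge n/(2p)$. The product of $u/A_\lambda$ and $\prod_i(1-\zeta_i^dw^d)$ is a polynomial of degree at most $pd$. Hence
$$|c_j|\le\sum_{k=1}^p\binom pk|c_{j-kd}|,\qquad j>pd .$$
So $\Sigma_{m+d}\le4^p\Sigma_m$ for $m\ge n$, and $\Sigma_{2n}\le C\Sigma_n$. Iteration gives the first assertion. The map $u\mapsto(c_1,\dots,c_p)$ is unit triangular with bounded entries, which gives the second. For the last two, split $\sum c_j^2r_n^{2j}$ and $\sum|c_j|r_{2n}^j$ into blocks of length $n$, and use the first assertion and the Cauchy–Schwarz inequality.

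(ii) For distinct roots inside the unit disc, the functions $(1-\zeta_iw)^{-1}$ have on the unit circle the Cauchy Gram matrix $((1-\zeta_i\bar\zeta_k)^{-1})$. Its determinant is $J^2\prod_{i<k}|\zeta_i-\zeta_k|^2$. The passage to the basis $w^{j-1}/A(w)$ removes the Vandermonde factor. Apply this to $r_n\circ\mu$ and extend by continuity.

(iii) The ratio $A_\nu/A_\lambda$ is a product of $p$ factors $1+a_iw/(1-\zeta_iw)$ with $|a_i|\le t/n$. The second summand of each factor is at most $Ct$, both uniformly on $|w|=r_n$ and in the norm $[\cdot]_n$. The same holds for $A_\lambda/A_\nu$. ∎

Denote by $\mathcal J_N$ the measure $J(\mu)d\mu$ restricted to $\{\rho\le r_{2N}\}$. Fix $q$ disjoint closed intervals in $(0,\pi)$. For large $N$ let $\mathcal B_N$ consist of the parameters with $q$ conjugate pairs of roots, with one argument in each interval and
$$N^{-1/2}\le1-|\zeta_i|\le N^{-1/3}.$$
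If $p$ is odd, the remaining root lies in $[-1/2,1/2]$.

**Lemma 2.** *There is a constant $t_0$ such that, for $\lambda\in\bar{\mathcal A}$ and $n,N,t\ge1$:*

*(i) $\mathcal J_N(\mathcal A)\asymp\ell_N^q$, and $\mathcal J_N(\mathcal B_N)\asymp\ell_N^q$ for large $N$;*

*(ii) $\mathcal J_n(E_n(t_0))\ge cn^{-p/2}$;*

*(iii) $\mathcal J_N(E_n(t))\le Ct^Cn^{-p/2}\ell_N^q$.*

*Proof.* (i) Fix the number of real roots. Take as coordinates the real roots and the roots in the upper half-plane. Up to a constant factor,
$$J(\mu)d\mu=P(\zeta)\prod_i(1-|\zeta_i|^2)^{-1/2}d\zeta,\qquad P(\zeta)=\prod_{i<k}\Big|\frac{\zeta_i-\zeta_k}{1-\zeta_i\bar\zeta_k}\Big|\le1.\tag{4}$$
A real root contributes $O(1)$ to the integral and a pair contributes $O(\ell_N)$. On $\mathcal B_N$ we have $P\ge c$, and each pair contributes at least $c\ell_N$.

(ii) Let $\mu\in E_n(c_0)$ with $c_0$ small. By Lemma 1(i), $|A_\mu/A_\lambda-1|\le1/2$ for $|w|\le r_{2n}$. Therefore $\rho(r_n\circ\mu)\le r_{2n}$ and $H_n(\mu)\asymp H_n(\lambda)$. By Lemma 1(ii),
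$$J(r_n\circ\mu)\asymp n^{-p/2}(\det H_n(\lambda))^{1/2}.$$
So the set $r_n\circ E_n(c_0)$ has $\mathcal J_n$-measure at least $cn^{-p/2}$. It lies in $E_n(t_0)$ by Lemma 1(iii) and the identity
$$\frac{A_\mu(r_nw)}{A_\lambda(w)}-1=\frac{A_\lambda(r_nw)}{A_\lambda(w)}\Big(\frac{A_\mu(r_nw)}{A_\lambda(r_nw)}-1\Big)+\Big(\frac{A_\lambda(r_nw)}{A_\lambda(w)}-1\Big).$$

(iii) By (i) we may suppose $n$ large. Put $E=E_n(Ct)\cap\{\rho\le1-1/n\}$ and let $\nu\in E$.

The part of the circle $|w|=r_n$ where $|A_\nu/A_\lambda|<1/2$ has length at most $Ct^2/n$. By the maximum principle it is not the whole circle. A displacement of $w$ by $Ct^2/n$ along the circle changes each factor $|1-\zeta w|$, $|\zeta|\le1$, by a multiple of at most $Ct^2$. Hence $|A_\nu/A_\lambda|\ge ct^{-4p}$ on the circle, and $H_n(\nu)\le Ct^{8p}H_n(\lambda)$. Also $J(\nu)\asymp J(r_n\circ\nu)$. Lemma 1(ii) now gives
$$\int_EJ(\nu)d\nu\le Ct^Cn^{-p/2}.\tag{5}$$

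Let $\mu\in E_n(t)\cap\mathcal A$ have roots $\zeta$. Consider the root configurations $\xi$ of the same type with
$$|\xi_i-\zeta_i|\le C_1/n,\qquad|\xi_i|\le1-1/n,\qquad|\xi_i-\xi_k|\ge1/n\quad(i\ne k).$$
Choosing the $\xi_i$ successively shows that, for large $C_1=C_1(p)$, these configurations fill a volume of at least $n^{-p}$. They satisfy $P(\zeta)\le CP(\xi)$, because
$$|\zeta_i-\zeta_k|\le C|\xi_i-\xi_k|,\qquad |1-\xi_i\bar\xi_k|\le|1-\zeta_i\bar\zeta_k|+C|\xi_i-\xi_k| .$$
The corresponding parameters lie in $E$, by Lemma 1(iii) applied at $\mu$.

Average (4) over such $\xi$ and integrate first in $\zeta$, over $|\zeta_i-\xi_i|\le C_1/n$, $|\zeta_i|\le r_{2N}$. A real root gives at most $Cn^{-1}(1-|\xi_i|)^{-1/2}$, and a pair gives at most $Cn^{-2}\ell_N(1-|\xi_i|)^{-1}$. Thus $\mathcal J_N(E_n(t))\le C\ell_N^q\int_EJ$, and (5) applies. ∎

Introduce the ridge estimator and its predictor:
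$$V_n=\mathrm{Id}+\sum_{i\le n}\mathbf x(i-1)\mathbf x'(i-1),\qquad \hat\lambda_n=V_n^{-1}\sum_{i\le n}x_i\mathbf x(i-1),\qquad y_n^\circ=\hat\lambda_{n-1}'\mathbf x(n-1).$$
The quantities $z_n^\circ,g_n^\circ$ correspond to $y^\circ$. The next proof uses the block small-ball method of Simchowitz et al. (2018).

**Lemma 3.** *For $i\le2n$ we have $\|\mathbf x(i-1)\|_n^*=O_*(n^{-1/2})$. There are $\mathcal F_n$-measurable $\Theta_n=O_*(1)$ such that*
$$\Theta_n^{-1}H_n\le V_n\le\Theta_nH_n.$$
*Moreover, $\|\hat\lambda_n-\lambda\|_n=O_*(1)$ and $g_n^\circ=O_*(n^{-1/2})$.*

*Proof.* Put $x_j=0$ for $j\le-p$ and define $\varepsilon_{1-p},\dots,\varepsilon_0$ by (1). These variables are $O_*(1)$, and
$$u'\mathbf x(i-1)=\sum_{j=1}^{i+p-1}c_j\varepsilon_{i-j}=O_*(\Sigma_{i+p}^{1/2}).\tag{6}$$
Applying (6) to an orthonormal basis for $\|\cdot\|_n$ gives the first assertion, and also $\operatorname{tr}H_n^{-1}V_n=O_*(1)$.

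Fix $u$ with $\|u\|_n=1$ and an integer $1\le B\le n/(2p)$. Put $k=\lfloor n/(2B)\rfloor$ and
$$Y_l=\sum_{2kl+k<i\le2kl+2k}(u'\mathbf x(i-1))^2,\qquad0\le l<B .$$
By (6) and Lemma 1(i), $M(Y_l|\mathcal F_{2kl})\ge\sigma^2k\Sigma_k\ge cB^{-C}$. Given $\mathcal F_{2kl}$, each $u'\mathbf x(i-1)$ is a constant plus a linear form in independent noises. Its fourth conditional moment is therefore at most $C$ times the square of the second. By Minkowski's inequality,
$$M(Y_l^2|\mathcal F_{2kl})\le C\,\big(M(Y_l|\mathcal F_{2kl})\big)^2.$$
The Paley–Zygmund inequality, applied block after block, gives
$$P(u'V_nu<4\vartheta)\le e^{-c_1B},\qquad\vartheta=cB^{-C}.$$

Put $T=e^{c_1B/p}$. Take a net of mesh $(\vartheta/T)^{1/2}$ on the sphere $\|u\|_n=1$, with at most $(9T/\vartheta)^{p/2}$ points. If $\operatorname{tr}H_n^{-1}V_n\le T$ and $u'V_nu\ge4\vartheta$ on the net, then $V_n\ge\vartheta H_n$. So this inequality fails with probability at most $Ce^{-cB}$.

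For $B>n/(2p)$ it always holds, after a change of constants, since $V_n\ge\mathrm{Id}\ge cn^{-C}H_n$. This proves the assertion on $\Theta_n$.

Finally, $\hat\lambda_n-\lambda=V_n^{-1}v$ with $v=\sum_{i\le n}\varepsilon_i\mathbf x(i-1)-\lambda$, and $\|v\|_n^*=O_*(1)$ by (3). ∎

For any predictor $y$, denote by $\tilde y_n$ the point of $[y_n^\circ-a_n,y_n^\circ+a_n]$ nearest to $y_n$, where $a_n=\ell_nn^{-1/2}$. If $|g_n^\circ|\le a_n$, this clipping does not increase $|g_n|$. Otherwise $\tilde g_n^2\le4(g_n^\circ)^4/a_n^2$. Thus
$$|\tilde g_n|\le|g_n^\circ|+a_n=O_*(a_n),\qquad M\tilde g_n^2\le Mg_n^2+\frac C{n\ell_n^2},\tag{7}$$
and the last terms are summable.

## 4. ESTIMATION OF $\psi$

The estimator is a regularized kernel ratio with sample splitting, as is usual in adaptive estimation (Bickel, 1982). Let $K$ be the standard normal p.d.f. For $2^l<n\le2^{l+1}$, $l\ge1$, put
$$n_*=2^{l-1},\qquad h=n_*^{-1/180},\qquad\delta=h^{1/4},$$
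$$\hat f(t)=\frac1{n_*h}\sum_{i\le n_*}K\Big(\frac{t-z_i^\circ}h\Big),\qquad\hat\psi=-\frac{\hat f^{(1)}}{\hat f+\delta},$$
$$\psi_n=\hat\psi-\frac1{n_*}\sum_{n_*<i\le2n_*}\hat\psi(z_i^\circ),\qquad I_n=\frac1n+\int_{|t|\le1/\delta}\frac{(\hat f^{(1)})^2}{\hat f+\delta}\,dt .$$
For $n\le2$ put $\psi_n=0$, $I_n=1$. Define
$$\eta_n=\psi_n(z_n^\circ)-I_ng_n^\circ .$$

**Lemma 4.** *There are random variables $b_n=O_*(n^{-1/2})$, constant in $n$ on each block $(2^l,2^{l+1}]$, such that*
$$M(\eta_n|\mathcal F_{n-1})=b_n+O_*(n^{-1/2-c}),\qquad M(\eta_n^2|\mathcal F_{n-1})=I+O_*(n^{-c}),$$
$$\eta_n=O_*(n^{1/20}),\qquad I_n=I+O_*(n^{-c}),\qquad\sup_nI_n^{-1}=O_*(1).$$

*Proof.* For $j=0,1$ we have $\hat f^{(j)}(t)-f^{(j)}(t)=O_*(h)$ uniformly in $t$. Indeed, the bias is $O(h)$. The replacement of $z_i^\circ$ by $\varepsilon_i$ and the random fluctuation both cost $O_*(h^{-3}n^{-1/2})$.

Put $\psi_\delta=-f^{(1)}/(f+\delta)$. Then $\hat\psi(t)-\psi_\delta(t)=O_*(h/\delta^2)$ uniformly in $t$, and
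$$\int(\psi-\psi_\delta)^2f\le\int\frac{\psi^2f\delta}{f+\delta}\le\Big(\int\psi^4f\int\sqrt{f\delta}\Big)^{1/2}\le C\delta^{1/4}.\tag{8}$$
Hence $\int(\hat\psi-\psi)^2f=O_*(n^{-c})$.

The replacement of $\hat f$ by $f$ in $I_n$ costs $O_*(h/\delta^3)$. With (8) and $\int_{|t|>1/\delta}\psi^2f\le C\delta$ this gives $I_n=I+O_*(n^{-c})$. Since $I_n\ge1/n$ and $P(I_n<I/2)$ decreases faster than any power of $n$, we get $\sup I_n^{-1}=O_*(1)$.

For $j=1,2,3$ we have $|\hat f^{(j)}|/(\hat f+\delta)\le Ch^{-3j}$. So $\hat\psi$ and its first two derivatives are bounded by $Cn^{1/20}$. Further,
$$\beta:=\int\hat\psi f=O_*(n^{-c}),\qquad\int\hat\psi^{(1)}f=\int\hat\psi\psi f=I+O_*(n^{-c}).$$
For $n_*<i\le4n_*$ Taylor's formula therefore gives
$$M(\hat\psi(z_i^\circ)|\mathcal F_{i-1})=\beta+Ig_i^\circ+O_*(n^{-1/2-c}),$$
$$M\big((\hat\psi(z_i^\circ)-\psi(\varepsilon_i))^2|\mathcal F_{i-1}\big)=O_*(n^{-c}).$$
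By (3), the average subtracted in $\psi_n$ equals $\beta+O_*(n^{-1/2})$. Take $b_n=\int\psi_nf$. ∎

The bias $b_n$ has the same order as $g_n^\circ$. It will be harmless if the forecast errors $g_n$ nearly average out over long blocks. This can fail when a root is close to $1$, so such roots are treated separately.

## 5. PREDICTION WITH UNKNOWN NOISE DENSITY

Let $\Pi_N$ be $\mathcal J_N$ normalized to a probability measure. Put
$$N_j=2^{4^j},\qquad\Pi_\infty=c\sum_{j\ge1}\frac{\Pi_{N_j}}{j\ln^2(j+1)},$$
where $c$ makes the total mass one. Define $p+1$ priors on $\bar{\mathcal A}$:

— $\pi^{[0]}=(\Pi_N+\Pi_\infty)/2$ if $N$ is known, and $\pi^{[0]}=\Pi_\infty$ otherwise;

— for $1\le k\le p$, $\pi^{[k]}$ is the law of $\mu$ with $A_\mu=(1-w)^kA_{\tilde\mu}$, where $\tilde\mu$ has the law $\Pi_\infty$ constructed for the order $p-k$ (for $k=p$, $A_{\tilde\mu}=1$).

For each of these priors $\pi=\pi^{[k]}$ put $D_i(\mu)=\mu'\mathbf x(i-1)-y_i^\circ$ and
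$$\pi_n(d\mu)\propto\exp\sum_{i\le n}\Big\{\psi_i(z_i^\circ)D_i(\mu)-\frac{I_i}2D_i^2(\mu)\Big\}\pi(d\mu),$$
$$\bar\mu_n=\int\mu\,d\pi_n,\qquad y_n^{[k]}=\bar\mu_{n-1}'\mathbf x(n-1).$$
The risk of these predictors will be bounded through the prior mass of a neighbourhood of $\lambda$, in the manner of Barron (1998).

**Lemma 5.** *Let $\Pi$ be a probability measure with $\int e^{U^2/\kappa^2}d\Pi\le e$, and let $\bar U,v$ be the mean and variance of $U$. For real $\eta$ and $\gamma>0$ put $\tau=\kappa(|\eta|+\sqrt\gamma)$. Then*
$$\ln\int e^{\eta U-\gamma U^2/2}d\Pi\le\eta\bar U-\frac\gamma2\bar U^2+\frac{\eta^2-\gamma}2v+C\tau^3 .$$

*Proof.* If $\tau\le1$, Taylor's formula shows that the integral is $1+a$ with
$$a=\eta\bar U+\tfrac12(\eta^2-\gamma)(\bar U^2+v)+O(\tau^3).$$
Use $\ln(1+a)\le a-a^2/2+a^3/3$ and $a^2=\eta^2\bar U^2+O(\tau^3)$.

If $\tau>1$, the bound $\eta U\le\tau^2/4+U^2/\kappa^2$ shows that the left side is at most $1+\tau^2/4$. The explicit terms on the right are $O(\tau^2)$. ∎

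Let $d_1\le\dots\le d_p$ be the ordered distances $|1-\zeta_i|$, and put $d_0=0$, $d_{p+1}=\infty$. From now on $t_0$ is a sufficiently large constant.

**Lemma 6.** *Fix $0<\epsilon\le1/2$. Let $0\le k\le p$, let $n_0<n_1$ with $n_0$ a power of two, and suppose that*
$$d_{k+1}\ge n_0^{-1+\epsilon},\qquad d_k\le n_1^{-1-\epsilon}.$$
*Then*
$$I\sum_{n_0<n\le n_1}M(g_n^{[k]})^2\le-2\ln\pi^{[k]}(E_{n_1}(t_0))-(p-k)\ln n_0+C_\epsilon .\tag{9}$$
*The right side is at most $(p-k)\ln(n_1/n_0)+C\ln\ell_{n_1}+C_\epsilon$.*

*Proof.* Throughout, $n\le n_1$ and $\pi=\pi^{[k]}$.

*Step 1: prior mass.* Since $d_k<d_{k+1}$, the $k$ roots nearest to $1$ form a set closed under conjugation. Move them to $1$ and call the resulting parameter $\lambda^\flat$, so that $A_{\lambda^\flat}=(1-w)^kA_{\tilde\lambda}$. By Lemma 1(iii), for $\mu$ in the support of $\pi$,
$$\|\lambda^\flat-\lambda\|_n\le Cnd_k,\qquad\|\mu-\lambda^\flat\|_n\asymp[A_{\tilde\mu}/A_{\tilde\lambda}-1]_n.\tag{10}$$
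Lemma 2 for the order $p-k$ now gives
$$\pi(E_n(t_0))\ge cn^{-(p-k)/2}\ell_n^{-C},\qquad\pi(E_n(t))\le Ct^Cn^{-(p-k)/2}\quad(t\ge1).\tag{11}$$
This proves the last assertion of the lemma.

*Step 2: concentration of $\pi_n$.* Put $u=\mu-\lambda$ and $U_i=u'\mathbf x(i-1)$. Then $d\pi_n=W_n^{-1}e^{\Lambda_n}d\pi$, where $W_n=\int e^{\Lambda_n}d\pi$ and
$$\Lambda_n(u)=\sum_{i\le n}(\eta_iU_i-I_iU_i^2/2)=u'S_n-u'F_nu/2 .$$
Lemmas 3 and 4 and (3) give $\|S_n\|_n^*=O_*(1)$ and $\operatorname{tr}H_n^{-1}F_n=O_*(1)$. Also
$$F_n\ge\min(1,I_1,\dots,I_n)(V_n-\mathrm{Id}),$$
and $|u|\le C$. So for some $\mathcal F_n$-measurable $\Xi_n\ge1$ with $\Xi_n=O_*(1)$,
$$-\Xi_n(1+\|u\|_n^2)\le\Lambda_n(u)\le\Xi_n-\|u\|_n^2/\Xi_n .$$
Integrate the lower bound over $E_n(t_0)$, and the upper bound over the layers $E_n(t)\setminus E_n(t-1)$. By (11),
$$\ln\pi(E_n(t_0))-C\Xi_n\le\ln W_n\le-\tfrac12(p-k)\ln n+C\Xi_n.\tag{12}$$
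In particular, $\int\exp(\|u\|_n^2/\Xi_n)d\pi_n\le e^{\Xi_n}/W_n\le\exp(C\Xi_n\ell_n)$. By Jensen's inequality,
$$\int\exp\frac{\|u\|_n^2}{C\Xi_n^2\ell_n}\,d\pi_n\le e.\tag{13}$$

*Step 3: telescoping.* Apply Lemma 5 to $W_n/W_{n-1}$, with $\Pi=\pi_{n-1}$, $\eta=\eta_n$ and $\gamma=I_n$. By (13) one may take $\kappa=O_*((\ell_n/n)^{1/2})$. The variables $\bar U_n=-g_n^{[k]}$ and $v$ are $\mathcal F_{n-1}$-measurable. By Lemma 4, all error terms except $b_n\bar U_n$ have expectations $O(n^{-1-c})$. Thus
$$\frac I2\sum_{n_0<n\le n_1}M(g_n^{[k]})^2\le M\ln W_{n_0}-M\ln W_{n_1}+\sum_{n_0<n\le n_1}Mb_n\bar U_n+C .$$
In view of (12), it remains to bound the last sum. Since $b_n=O_*(n^{-1/2})$ is constant on dyadic blocks, it suffices to prove that
$$\sum_{n<i\le\min(2n,n_1)}\bar U_i=O_*(n^{1/2-c})\tag{14}$$
for large powers of two $n\in[n_0,n_1)$. In the rest of the proof constants may depend on $\epsilon$.

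*Step 4: slow variation of $\bar\mu_i$.* Cut the range in (14) into pieces of length $s_*=\lceil n^{1-\epsilon/2}\rceil$, the last one possibly shorter. Let $(j,j+s]$ be a piece and $j\le i\le j+s$. As in Step 2,
$$\|S_i-S_j\|_n^*+\operatorname{tr}H_n^{-1}(F_i-F_j)=O_*(n^{-c}).$$
The sum of the two Kullback–Leibler divergences between $\pi_i$ and $\pi_j$ equals $\int(\Lambda_i-\Lambda_j)\,d(\pi_i-\pi_j)$. By (13) it is $O_*(n^{-c})$. The Pinsker and Cauchy–Schwarz inequalities, with (13) again, give $\|\bar\mu_i-\bar\mu_j\|_n=O_*(n^{-c})$.

By (10), also $\|\lambda^\flat-\lambda\|_n\le Cn^{-\epsilon}$. So on the piece
$$\bar U_i=(\bar\mu_j-\lambda^\flat)'\mathbf x(i-1)+O_*(n^{-1/2-c}).\tag{15}$$
The vector $\bar\mu_j-\lambda^\flat$ has $\|\cdot\|_n$-norm $O_*(\ell_n^{1/2})$ and lies in the subspace
$$\mathcal L=\{u:(1-w)^k\text{ divides }u(w)\}.$$

*Step 5: averaging.* Let $u\in\mathcal L$ and $F=u/A_\lambda$. On $|w|=r_n$ we have $|F|\asymp|\tilde u/A_{\tilde\lambda}|$, where $\tilde u=u/(1-w)^k$.

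Put $d=n^{-1+\epsilon}\le d_{k+1}$. On the arc $|\theta|\le d/4$ we have $|A_{\tilde\lambda}|\asymp|A_{\tilde\lambda}(1)|$. The maximum of $|\tilde u|^2$ on this arc is at most $C$ times its mean, because $\deg\tilde u\le p$. Hence on the arc
$$|F|^2\le Cd^{-1}\int_{-\pi}^{\pi}|F|^2d\theta.$$

The polynomial $G=1+w+\dots+w^{s-1}$ satisfies $\int|G|^2d\theta\le2\pi s$, and $|G|\le C/d$ off the arc. For $s\le s_*$ it follows that
$$[FG]_n^2\le C(s/d+d^{-2})\|u\|_n^2\le Cs_*^2n^{-\epsilon/2}\|u\|_n^2 .$$
By (6), the sum of $u'\mathbf x(i-1)$ over the piece is a linear form in the noises. Its coefficients are those of $FG$ with indices at most $2n+p$. Using an orthonormal basis of $\mathcal L$, we get
$$\sup_{u\in\mathcal L,\ \|u\|_n\le1}\Big|\sum_{j<i\le j+s}u'\mathbf x(i-1)\Big|=O_*(s_*n^{-1/2-\epsilon/4}).$$
There are at most $2n/s_*$ pieces. Together with (15) this proves (14). ∎

Since the $d_k$ are unknown, the predictors are combined by a mixture over switching times (compare van Erven et al., 2012).

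A *schedule* $\omega$ uses $y^\circ$ at $n=1$ and assigns to each block $(2^l,2^{l+1}]$ one of $y^\circ,\tilde y^{[0]},\dots,\tilde y^{[p]}$, with at most $2p+2$ changes. Denote the resulting predictor by $y^\omega$. Let $2^{l(\omega)}$ be the time of the last change, with $l(\omega)=0$ if there is none. At most $C(l+1)^{2p+1}$ schedules have $l(\omega)=l$. So there are probabilities $\alpha_\omega\propto(l(\omega)+1)^{-2p-3}$. Put
$$\gamma_n=\frac n{1+\sum_{i<n}(z_i^\circ)^2},\qquad\alpha_{\omega,n}\propto\alpha_\omega\exp\Big\{-\frac12\sum_{i<n}\gamma_i(x_i-y_i^\omega)^2\Big\},$$
$$y_n^*=\sum_\omega\alpha_{\omega,n}y_n^\omega,\tag{16}$$
where $\sum_\omega\alpha_{\omega,n}=1$. The predictor (16) does not involve $f$.

**Theorem 1.** *Let $f$ be regular.*

*(i) If the horizon $N\ge3$ is known, then*
$$\sup_{\bar{\mathcal A}}R_N(y^*,\lambda)\le I^{-1}\Phi_N+C .$$

*(ii) If the horizon is unknown, then as $N\to\infty$*
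$$\sup_{\bar{\mathcal A}}R_N(y^*,\lambda)\le I^{-1}\big(\Phi_N+(2+o(1))\ln\ln\ln N\big).$$

*In both cases $\sup_{\bar{\mathcal A}}\sum_nM|g_n^*|^m\le C_m$ for every $m>2$.*

*Proof.* The last assertion follows from (7).

We have $1/\gamma_n=\sigma^2+O_*(n^{-1/2})$ and $\gamma_n\le n$, so $\gamma_n=\sigma^{-2}+O_*(n^{-1/2})$. Apply Lemma 5 to the weights $\alpha_{\omega,n}$ with
$$U=-g_n^\omega,\qquad\eta=\gamma_n\varepsilon_n,\qquad\gamma=\gamma_n,\qquad\kappa=|g_n^\circ|+a_n.$$
For every $\omega$, the sum over $n\le N$ of the left sides is at least
$$\ln\alpha_\omega-\sum_{n\le N}\gamma_n\big(\varepsilon_ng_n^\omega+(g_n^\omega)^2/2\big).$$
All error terms have expectations $O(\ell_n^3n^{-3/2})$. Hence
$$R_N(y^*,\lambda)\le R_N(y^\omega,\lambda)+2\sigma^2\ln(1/\alpha_\omega)+C.\tag{17}$$

Now choose a schedule depending on $\lambda$ and $N$. Put $T_0=N$ and
$$T_k=\min\{N,\max(1,1/d_k)\},\qquad1\le k\le p+1 .$$
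Let $n_0(k)$ be the least power of two not below $T_{k+1}^{1/(1-\epsilon)}$. For $k\ge1$ let $n_1(k)$ be the greatest power of two not above $T_k^{1/(1+\epsilon)}$, and put $n_1(0)=N$.

Each nonempty interval $(n_0(k),n_1(k)]$ lies in $(T_{k+1},T_k]$ and satisfies the conditions of Lemma 6. Use $\tilde y^{[k]}$ on it, continuing beyond $N$ when $k=0$. Use $y^\circ$ elsewhere.

Let $Z_N\ge p\ln N$ be a bound for $-2\ln\pi^{[0]}(E_N(t_0))$, uniform in $\lambda$. By Lemmas 3 and 6, (7) and (17), the contributions to $IR_N(y^*,\lambda)$ are bounded as follows.

— The interval with $k=0$ gives at most $Z_N-p\ln T_1+C_\epsilon$. This bound also holds if it is empty, since $T_1\le N$.

— The intervals with $k\ge1$ give together at most $(p-1)\ln T_1+C\ln\ell_{T_1}+C_\epsilon$.

— The other times lie in the intervals $[T_k^{1-\epsilon}/2,\,2T_k^{1+2\epsilon}]$, $1\le k\le p+1$. They give at most $C_0(\epsilon\ln T_1+1)$, with $C_0$ independent of $\epsilon$.

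— The last change occurs not later than $2T_1^2$, so the mixture costs at most $C\ln\ell_{T_1}+C$.

Choose $\epsilon$ with $C_0\epsilon\le1/2$. Then
$$IR_N(y^*,\lambda)\le Z_N-\tfrac12\ln T_1+C\ln\ell_{T_1}+C\le Z_N+C .$$

By Lemma 2, one may take $Z_N=\Phi_N+C$ in case (i). In case (ii) use the least $j$ with $N_j\ge N$. Then $\ln N_j\asymp\ln N$ and $j\asymp\ln\ln N$, and one may take $Z_N=\Phi_N+2\ln(j\ln^2(j+1))+C$. ∎

**Remark 1.** For $p=1$ the density $J$ is integrable. Its normalization may serve as $\pi^{[0]}$ for all $N$, and then (i) holds without knowledge of the horizon.

**Remark 2.** The uniform bound $O(\ln N)$ was stated by Koshkin and Vasil'iev (2002) for a predictor built on regularized Yule–Walker estimators. These estimators are not uniformly consistent on $\mathcal A$.

To see this, let $p=2$, $\lambda=(2,-1)'$, $\mathbf x(0)=0$, and let $\varrho_l$ be the sample autocorrelations. Then
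$$2(1-\varrho_l)\sum_{i\le n}x_i^2=\sum_{i\le n}(x_i-x_{i-l})^2+\sum_{0\le j<l}x_{n-j}^2 .$$
In probability, the three sums have the orders $n^4$, $n^2$ and $n^3$, and $x_{n-1}/x_n\to1$. So $1-\varrho_2\sim2(1-\varrho_1)\to0$. The estimator $(\varrho_2-\varrho_1^2)/(1-\varrho_1^2)$ of $\lambda_2=-1$ therefore tends to $0$, and so does its regularization. By Fatou's lemma the failure extends to the supremum over $\mathcal A$.

Lemma 3 and Theorem 1 supply predictors for which the stated uniform bounds do hold.

## 6. LOWER BOUNDS

**Theorem 2.** *Let $f$ be regular. The predictors below may depend on $f$.*

*(i) For every $N\ge3$ and every predictor $y$,*
$$\sup_{\mathcal A}R_N(y,\lambda)\ge I^{-1}\Phi_N-C .$$

*(ii) Let $p\ge2$, and let $y$ not depend on $N$. Then for infinitely many $N$*
$$\sup_{\mathcal A}R_N(y,\lambda)\ge I^{-1}(\Phi_N+2\ln\ln\ln N)-C .$$

*The constant $C$ does not depend on $y$.*

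*Proof.* As in Rissanen (1984), the predictor is turned into a code. Let $Q$ be the law under which $\mathbf x(0)$ has its given distribution and $x_n$ has the conditional p.d.f. $f(\cdot-\tilde y_n)$. By regularity,
$$\int f(t)\ln\frac{f(t)}{f(t+g)}dt\le\frac I2g^2+C|g|^3(1+|g|)^C .$$
Let $\mathcal K_n(\lambda)$ be the Kullback–Leibler divergence of $P_\lambda$ from $Q$ on $\mathcal F_n$. By (7),
$$\mathcal K_n(\lambda)\le\frac I2R_n(y,\lambda)+C.\tag{18}$$

Let $\varphi_n$ be the normal p.d.f. on $R^p$ with mean $\hat\lambda_n$ and covariance $V_n^{-1}$. For large $n$ and $\lambda\in\mathcal B_n$, Lemmas 3 and 1(ii) give
$$M_\lambda\ln\varphi_n(\lambda)\ge\tfrac12\ln\det H_n-C\ge\ln(n^{p/2}J(\lambda))-C.\tag{19}$$

Take a finite set $\mathcal N$ of large horizons. Take also positive $\mathcal F_n$-measurable statistics $e_n$, $n\in\mathcal N$, such that
$$\sum_{n\in\mathcal N}e_n\le1,\qquad M_\lambda\ln e_n\ge-C\quad(\lambda\in\mathcal B_n).\tag{20}$$
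A change of measure on $\mathcal F_n$ and Jensen's inequality give
$$1\ge\sum_{n\in\mathcal N}\int_{\mathcal B_n}M_Q[e_n\varphi_n(\lambda)]\,d\lambda\ge\sum_{n\in\mathcal N}\int_{\mathcal B_n}\exp\{M_\lambda\ln(e_n\varphi_n(\lambda))-\mathcal K_n(\lambda)\}\,d\lambda .$$
By (19), (20) and Lemma 2(i),
$$\sum_{n\in\mathcal N}\exp\Big\{\frac12\Phi_n-\sup_{\mathcal A}\mathcal K_n\Big\}\le C.\tag{21}$$
With $\mathcal N=\{N\}$ and $e_N=1$, relations (18) and (21) prove (i).

For (ii) take $\mathcal N=\{N_j:j_0<j\le2j_0\}$ with $j_0$ large, and recall that $N_{j+1}=N_j^4$. For $\lambda\in\mathcal B_{N_j}$ the roots are separated, so
$$\operatorname{tr}H_n\asymp[1/A_\lambda]_n^2\asymp\frac n{1-r_n\rho(\lambda)} .$$
Hence $\operatorname{tr}H_{N_j}\le CN_j^{3/2}$, while $\operatorname{tr}H_{N_i}\ge cN_i^2$ for $i<j$.

Let $\hat n$ be the first $n\in\mathcal N$ with $\operatorname{tr}V_n\le n^{7/4}$, and $\hat n=\infty$ if there is none. By Lemma 3 and Markov's inequality,
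$$P_\lambda(\hat n\ne N_j)\le CN_{j_0}^{-1/4},\qquad\lambda\in\mathcal B_{N_j}.$$
Therefore the statistics
$$e_n=\tfrac12\chi(\hat n=n)+\frac1{2j_0},$$
where $\chi$ is the indicator, satisfy (20) with a constant independent of $j_0$.

One of the $j_0$ terms in (21) is at most $C/j_0$, and $j_0\asymp\ln\ln n$ on $\mathcal N$. By (18) this gives the bound in (ii) at some $n\in\mathcal N$. Since $j_0$ is arbitrary, (ii) follows. ∎

**Remark 3.** Inequality (21) holds for an arbitrary law $Q$. Together with (18) and Theorem 1, it shows that for known regular $f$ the minimax redundancy of the family of all stable autoregressions of order $p$ is
$$\frac p2\ln N+\lfloor p/2\rfloor\ln\ln N+O(1).$$

## 7. CONCLUSION

For a scalar autoregression of known order with a regular noise density, the minimax accumulated error over the whole stability region is given by (2). Each pair of complex roots that can approach the unit circle adds $2I^{-1}\ln\ln N$. Multiple unit roots, which are the worst case for least squares, do not raise the minimax value.

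Ignorance of the density costs only $O(1)$, even without symmetry. Near the unit root the predictor uses the ridge estimator over a few ranges of time. The resulting loss is repaid by the earlier period, in which that root need not be estimated.

The term $O(1)$ depends on $f$ and has not been identified. Noises with finitely many moments, and recursive approximations of the predictor (16), are not treated here.
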